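# Characteristic Guidance Beyond Gaussians: Classifying the Data with No Mixing Error at All Guidance Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Characteristic guidance corrects classifier-free guidance so that it satisfies the Fokker–Planck equation under a harmonic ansatz. We determine for which data this error vanishes at all guidance scales, assuming exact denoisers, no projection, and laws on $\mathbb R^d$ that are not concentrated on hyperplanes. At a fixed noise level, the error vanishes at $2d$ scales if and only if it vanishes at all scales, if and only if the two posteriors have an explicit conditionally Gaussian form. If this holds on an interval of noise levels, the method returns the exact denoiser of the guided distribution whenever that distribution is normalizable. For data whose support meets the interior of its convex hull, the interval condition holds precisely for orthogonal products of a Gaussian pair with an arbitrary law and its exponential tilt. Other data admit further exact pairs, such as Gaussians on two skew lines. The number of scales in the criterion must grow linearly with $d$.

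## 1. Introduction

Denoising diffusion probabilistic models (DDPMs; Ho et al., 2020) generate samples with a noise predictor that obeys a non-linear Fokker–Planck (FP) equation (Lai et al., 2023). Classifier-free guidance (Ho & Salimans, 2022) extrapolates linearly between a conditional and an unconditional predictor, and the result generally violates that equation.

Zheng & Lan (2024) call the violation the *mixing error*. Their *characteristic guidance* evaluates the two predictors at shifted points, with the shift determined by a fixed-point equation. They prove that the error vanishes when the predictors are harmonic, and they report good results on data where this ansatz fails. However, the ansatz holds only for Gaussians (Section 6.1). This leaves a basic question: **for which data does characteristic guidance actually solve the FP equation?**

This paper answers the question for the full range of guidance scales, without assuming densities or moments. Theorem 5.2 gives a necessary and sufficient condition at one noise level. Theorem 5.3 treats all noise levels. For data with a density, it leaves exactly two mechanisms, acting on orthogonal subspaces: both laws are Gaussian, or one is an exponential tilt of an arbitrary other. Singular data allow a third mechanism, in which a discrete or continuous label selects the subspace that carries a Gaussian.

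The main work is to prove necessity. The mixing error is a rational function of the guidance scale. Each of its poles produces a foliation by affine subspaces, and Liouville's theorem forces the data to be Gaussian along the leaves.

## 2. Related Works

### 2.1 Exactness of Guidance

Bradley & Nakkiran (2024) and Chidambaram et al. (2024) show that classifier-free guidance need not sample the intended distribution. Skreta et al. (2025) correct it by Feynman–Kac weights, and Jiang & Ma (2026) express the output of its deterministic sampler as a path integral. Geyfman et al. (2026) show that raising a diffused likelihood to a power reproduces the diffused tempered likelihood only for constant likelihoods. These results concern the linear rule. For characteristic guidance, the only exactness result we know is Theorem 5.3 of Zheng & Lan (2024), and we know of no earlier necessary condition.

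### 2.2 Exponential Families and Flat Foliations

Exponential families with affine structure in both natural and mean coordinates were studied by Barndorff-Nielsen & Blæsild (1983). Their regression constructions (1988) are close relatives of our normal form. Two steps of our proof adapt classical geometry. A Hessian of constant rank has affine null leaves (Hartman & Nirenberg, 1959), and complete leaves restrict how the null space can turn (Ferus, 1970). We prove the versions needed here.

## 3. Background

### 3.1 The FP Equation and the Mixing Error

Let $\mu_0$ and $\mu_1$ be the unconditional and conditional laws on $\mathbb R^d$. **Throughout, neither is concentrated on a hyperplane.** For $t>0$ put $\alpha=e^{-t/2}$ and $\sigma=\sqrt{1-e^{-t}}$. A clean sample $y\sim\mu_i$ is observed as $x=\alpha y+\sigma\varepsilon$ with standard Gaussian $\varepsilon$. The exact noise predictor is $\epsilon_i(x,t)=\mathbb E[\varepsilon\mid x]$. The mixing error of a vector field $\epsilon$ is

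$$
\mathbf e(\epsilon)=\partial_t\epsilon-\frac12\Big(\nabla\langle\epsilon,x\rangle+\Delta\epsilon+\frac{\alpha^2}{\sigma^2}\epsilon-\frac1\sigma\nabla|\epsilon|^2\Big).
\tag{1}
$$

It vanishes for every exact noise predictor.

### 3.2 Characteristic Guidance

Guidance at scale $\omega$ targets $\mu^{(\omega)}\propto(d\mu_1/d\mu_0)^{1+\omega}\mu_0$. With the identity as projection operator, characteristic guidance is

$$
\epsilon_{CH}=(1+\omega)\,\epsilon_1(x+\omega\delta,t)-\omega\,\epsilon_0(x+(1+\omega)\delta,t),
$$

where the correction $\delta$ solves

$$
\delta=\sigma\big(\epsilon_0(x+(1+\omega)\delta,t)-\epsilon_1(x+\omega\delta,t)\big).
\tag{2}
$$

A *scale* is any real $\omega\notin\{-1,0\}$. We write $s=1+\omega$.

### 3.3 Dual Potentials

Put $\theta=\alpha x/\sigma^2$ and $\tau=\alpha^2/\sigma^2\in(0,\infty)$, and define

$$
\psi_i(\theta,\tau)=\log\int e^{\langle\theta,y\rangle-\tau|y|^2/2}\mu_i(dy),\qquad Q_i^t\propto e^{-\tau|y|^2/2}\mu_i .
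$$

An *exponential tilt* of a law $Q$ is a law proportional to $e^{\langle a,y\rangle}Q$. The posterior given $x=0$ is $Q_i^t$, and all other posteriors are its exponential tilts. In particular $\epsilon_i=(x-\alpha\nabla\psi_i)/\sigma$.

We use one standard fact (Brown, 1986, Theorem 3.6). If a law is not concentrated on a hyperplane and its log-Laplace transform is finite everywhere, then the gradient of that transform is an analytic diffeomorphism from $\mathbb R^d$ onto the interior of the convex hull of the support.

Call this interior $\Omega_i$ for $\mu_i$. The Legendre transform $\phi_i(m,\tau)$ of $\psi_i$ is analytic on $\Omega_i\times(0,\infty)$. Its Hessian $H_i$ in $m$ is the inverse covariance of the posterior with mean $m$. Differentiating $\psi_i$ in $\tau$ gives

$$
\partial_\tau\phi_i=\tfrac12\,\mathbb E_m|y|^2=\tfrac12\big(\operatorname{tr}H_i^{-1}+|m|^2\big),
\tag{3}
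$$

where $\mathbb E_m$ refers to that posterior. On $\Omega=\Omega_0\cap\Omega_1$ set

$$
\phi_s=(1-s)\phi_0+s\phi_1,\qquad K=H_1-H_0,\qquad H_s=H_0+sK .
$$

## 4. Problem Description

We do not assume that (2) has a unique solution. A *branch* is a smooth solution $\delta(x,t)$ on some open subset of $\mathbb R^d\times(0,\infty)$. We call $(t,\omega)$ **error-free** if, on some branch, $\mathbf e(\epsilon_{CH})$ vanishes at time $t$ on a nonempty open set of $x$. This is a weak, local requirement. We ask:

- Which pairs $(\mu_0,\mu_1)$ are error-free across guidance scales at a given noise level?
- Which pairs have this property at every noise level, and is $\epsilon_{CH}$ then the true predictor of $\mu^{(\omega)}$?

## 5. Methodology

### 5.1 The Classification

**Definition 5.1.** Two laws $(Q_0,Q_1)$ form a *Gaussian bundle pair* if there exist:

- an affine subspace $A$ and nonzero linear subspaces $V_1,\dots,V_k$, with $k\ge0$, such that each point of $\mathbb R^d$ is uniquely $z+\xi_1+\dots+\xi_k$ with $z\in A$ and $\xi_j\in V_j$;
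- a law $\nu$ on $A$, and distinct nonzero numbers $\lambda_1,\dots,\lambda_k>-1$;
- affine maps $\Gamma_j$ from $A$ to symmetric matrices with range in $V_j$, each of **constant trace** and positive semidefinite on $\operatorname{supp}\nu$;

with the following property. If $z\sim\nu$ and, given $z$, the $\xi_j\sim\mathcal N(0,\Gamma_j(z))$ are independent, then $Q_0$ is the law of $z+\sum_j\xi_j$, and $Q_1$ is an exponential tilt of the law of $z+\sum_j(1+\lambda_j)^{-1/2}\xi_j$.

The subspaces need not be orthogonal. The case $k=0$ is an exponential tilt of an arbitrary law, and the case where $A$ is a point is a pair of Gaussians.

**Theorem 5.2 (one noise level).** *For fixed $t>0$, the following are equivalent.*

1. *$(t,\omega)$ is error-free for $2d$ distinct scales $\omega$.*
2. *At every scale, every branch has zero mixing error at time $t$. Moreover, for all but at most $d$ scales, (2) has exactly one solution for each $x$ at time $t$, and this solution lies on a branch.*
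3. *$(Q_0^t,Q_1^t)$ is a Gaussian bundle pair.*

**Theorem 5.3 (all noise levels).** *Suppose the conditions of Theorem 5.2 hold for all $t$ in an open interval. Then they hold for all $t>0$, and the following statements are true.*

*(a) For $t$ in a dense open set, the matrices $\Gamma_j(z)$, $z\in\operatorname{supp}\nu$, are orthogonal projections of a fixed rank, multiplied by a constant $\gamma_j>0$.*

*(b) The laws $\mu_0,\mu_1$ are mutually absolutely continuous. Whenever $\mu^{(\omega)}$ is normalizable, (2) has a unique solution at every $(x,t)$, and $\epsilon_{CH}$ is the exact noise predictor of $\mu^{(\omega)}$.*

*(c) If $\operatorname{supp}\mu_0$ meets the interior of its convex hull, there is an orthogonal splitting $\mathbb R^d=M\oplus M^\perp$ such that*

$$
\mu_0=N_0\otimes\rho,\qquad \mu_1\propto N_1\otimes\big(e^{\langle a,\cdot\rangle}\rho\big),
\tag{4}
$$

*where $N_0,N_1$ are Gaussian laws on $M$, $\rho$ is a law on $M^\perp$, and $a\in M^\perp$.*

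*Conversely, every pair of the form (4) satisfies the conditions of Theorem 5.2 for all $t>0$.*

The hypothesis in (c) holds whenever $\mu_0$ has a nonzero absolutely continuous part, because the boundary of a convex set has Lebesgue measure zero.

### 5.2 Theoretical Foundation

Equation (2) says that the two denoisers, evaluated at the shifted points, predict the same clean sample. This is implicit in the derivation of Zheng & Lan, where three characteristic lines meet in one point. Using the common prediction as a coordinate gives a closed formula for the error.

**Lemma 5.4.** *Solutions of (2) correspond bijectively to solutions $m\in\Omega$ of $\nabla\phi_s(m,\tau)=\theta$, and $\epsilon_{CH}=(x-\alpha m)/\sigma$. A solution lies on a branch if and only if $H_s(m,\tau)$ is invertible. On a branch,*

$$
\mathbf e(\epsilon_{CH})=\frac{\alpha^3}{2\sigma^5}H_s^{-1}\nabla_mJ_s,\qquad
J_s=\operatorname{tr}H_s^{-1}-(1-s)\operatorname{tr}H_0^{-1}-s\operatorname{tr}H_1^{-1}.
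\tag{5}
$$

Thus the error vanishes exactly when $J_s$ does not depend on $m$. As a function of $s$, the poles of $J_s$ record the nonzero eigenvalues of $H_0^{-1}K$. Its residues record the trace of the posterior covariance carried by each eigenspace. Both must be constant in $m$, and we show that this forces the normal form.

Lemma 5.4 is proved in Appendix A, Theorem 5.2 in Appendix B, and Theorem 5.3 in Appendix C.

## 6. Examples

### 6.1 Gaussians: The Whole Reach of the Harmonic Ansatz

Suppose $\Delta\epsilon_i=0$ at one time $t>0$. Then $\Delta\psi_i$ is constant. Every directional second derivative of $\psi_i$ is therefore a positive harmonic function on $\mathbb R^d$, hence constant by Liouville's theorem. So $Q_i^t$ and $\mu_i$ are Gaussian. The ansatz thus covers only the case $M=\mathbb R^d$ of (4).

### 6.2 Pixels, Mixtures and Magnets: What the Classification Decides

If $\mu_0$ has bounded support, Definition 5.1 forces $k=0$. For such data, the conditions of Theorem 5.2 hold if and only if $\mu_1$ is an exponential tilt of $\mu_0$.

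Now suppose $\mu_0$ has full support and the conditions hold at some $t$. Each $\Gamma_j$ is affine and positive semidefinite on all of $A$, hence constant. So $\log(d\mu_1/d\mu_0)$ is a polynomial of degree at most two. If its Hessian is nonsingular, then $A$ is a point and both laws are Gaussian.

This settles the two non-Gaussian synthetic models of Zheng & Lan, with the identity projection.

- For their Gaussian mixture, the log-ratio is not a polynomial.
- For their cooled Landau–Ginzburg magnet, the log-ratio has nonsingular Hessian, but the laws are not Gaussian.

In both cases at most $2d-1$ scales are error-free at each noise level. In contrast, applying an *external field* to the same magnet is an exponential tilt. Characteristic guidance is then exact at every scale, whatever the quartic coupling.

### 6.3 Skew Lines: Exactness Without a Product Structure

Take $g_0\ne g_1$ positive. Let $\mu_i$ be the law on $\mathbb R^3$ of $(u,0,0)$ or $(0,u,1)$, with equal probabilities, where $u\sim\mathcal N(0,1/g_i)$. At every $t$ the posteriors form a Gaussian bundle pair. Here $A$ is the third axis, $V_1$ is the horizontal plane, and

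$$
\Gamma_1(z)=\frac{\operatorname{diag}(1-z,\;z,\;0)}{g_0+\tau},\qquad \lambda_1=\frac{g_1-g_0}{g_0+\tau}.
$$

By Theorem 5.3(b), characteristic guidance is exact whenever $(1+\omega)g_1>\omega g_0$. This pair has no Gaussian factor and is not an exponential tilt. So the support hypothesis in Theorem 5.3(c) cannot be dropped.

## 7. Discussion

### 7.1 The Number of Guidance Scales

No fixed number of scales can replace $2d$, even if all noise levels are tested.

**Proposition 7.1.** *For any $r\ge1$ distinct scales $\omega_1,\dots,\omega_r$, there is a pair of laws on $\mathbb R^{2r+5}$ for which $(t,\omega_l)$ is error-free for every $t>0$ and every $l$, but the conditions of Theorem 5.2 fail at every $t$.*

The proof is in Appendix D.

### 7.2 The Difference Between One and All Noise Levels

Fix $\tau$. In $\mathbb R^3$, let $z$ be uniform on the segment $[0,1]$ of the third axis. Take $\Gamma_1(z)=\operatorname{diag}(1+z,2-z,0)/(3\tau)$ and $\lambda_1=1$. For the resulting pair $(Q_0,Q_1)$, the measures $\mu_i\propto e^{\tau|y|^2/2}Q_i$ are finite and have densities. They are error-free at this noise level for all positive scales. They are not of the form (4), since their log-ratio is not a polynomial. The interval hypothesis in Theorem 5.3 therefore cannot be replaced by a single noise level.

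## 8. Conclusion

The mixing error of characteristic guidance vanishes across guidance scales exactly on Gaussian bundle pairs. For data with a density, requiring this at all noise levels leaves only orthogonal products of Gaussian pairs and exponential tilts. The method is thus exact far beyond the harmonic ansatz, but for such data only when the log-likelihood ratio is a polynomial of degree at most two.

## 9. Limitation

**Idealization.** We assume exact denoisers, continuous time and the identity projection. Laws concentrated on hyperplanes are not treated. The results do not estimate the sampling error when the mixing error is nonzero.

**Remaining cases.** Pairs that are error-free at fewer than $2d$ scales are not classified. When $\operatorname{supp}\mu_0$ lies on the boundary of its convex hull, our necessary and sufficient condition is stated at each noise level, and we do not reduce it to a single formula like (4).

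## References

- Barndorff-Nielsen, O. E. and Blæsild, P. (1983). Exponential models with affine dual foliations. *Ann. Statist.* 11.
- Barndorff-Nielsen, O. E. and Blæsild, P. (1988). Combination of reproductive models. *Ann. Statist.* 16.
- Bradley, A. and Nakkiran, P. (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* IMS.
- Chidambaram, M., Gatmiry, K., Chen, S., Lee, H. and Lu, J. (2024). What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.
- Ferus, D. (1970). Totally geodesic foliations. *Math. Ann.* 188.
- Geyfman, D. et al. (2026). Calibrated test-time guidance for Bayesian inference. arXiv:2602.22428.
- Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* 81.
- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS.*
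- Ho, J. and Salimans, T. (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- Jiang, E. and Ma, Z. (2026). Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.
- Lai, C.-H. et al. (2023). FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML.*
- Skreta, M. et al. (2025). Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. *ICML.*
- Zheng, C. and Lan, Y. (2024). Characteristic guidance: Non-linear correction for diffusion model at large guidance scale. *ICML.* arXiv:2312.07586.

## Appendix A. Deriving the Mixing Error in Dual Coordinates

Let $\theta_1$ and $\theta_0$ be $\alpha/\sigma^2$ times the points $x+\omega\delta$ and $x+(1+\omega)\delta$. Then $\theta=s\theta_1+(1-s)\theta_0$. Substituting $\epsilon_i=(x-\alpha\nabla\psi_i)/\sigma$ turns (2) into

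$$
\nabla\psi_0(\theta_0)=\nabla\psi_1(\theta_1).
$$

Call the common value $m$. Then $\theta_i=\nabla\phi_i(m)$, so $\nabla\phi_s(m)=\theta$ and $\epsilon_{CH}=(x-\alpha m)/\sigma$. Conversely, any such $m$ gives the solution $\delta=(\sigma^2/\alpha)(\nabla\phi_0(m)-\nabla\phi_1(m))$.

On a branch, differentiation gives $H_s\,\partial_\theta m=I$, so $H_s$ is invertible. The implicit function theorem gives the converse.

For any smooth $\Psi(\theta,\tau)$, the chain rule with $d\tau/dt=-\alpha^2/\sigma^4$ gives

$$
\mathbf e\Big(\frac{x-\alpha\nabla\Psi}{\sigma}\Big)=\frac{\alpha^3}{\sigma^5}\,\nabla_\theta\Big(\partial_\tau\Psi+\tfrac12\Delta\Psi+\tfrac12|\nabla\Psi|^2\Big).
$$

On a branch take $\Psi=\langle\theta,m\rangle-\phi_s(m,\tau)$. Then $\nabla\Psi=m$, $\nabla^2\Psi=H_s^{-1}$ and $\partial_\tau\Psi=-\partial_\tau\phi_s$. By (3), the bracket equals $J_s/2$. Since $\nabla_\theta=H_s^{-1}\nabla_m$, this proves (5). ∎

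## Appendix B. Classification at One Noise Level

Fix $\tau$, write $Q_i=Q_i^t$, and ignore additive constants in the potentials. The symbol $B^+$ denotes the pseudo-inverse of a symmetric matrix $B$. The implication $2\Rightarrow1$ is immediate. Sections B.1–B.5 prove $1\Rightarrow3$, and B.6 proves $3\Rightarrow2$.

### B.1 The Spectrum Is Constant

Since a branch exists, $\Omega$ is nonempty. At $m\in\Omega$ choose an $H_0$-orthonormal basis $v_1,\dots,v_d$ with $Kv_b=\kappa_bH_0v_b$. Each $\kappa_b>-1$, because $H_1\succ0$. Then

$$
H_s^{-1}=\sum_b\frac{v_bv_b^{\top}}{1+s\kappa_b},\qquad
\frac{J_s(m)}{s(s-1)}=\sum_b\frac{|v_b|^2\kappa_b^2}{(1+\kappa_b)(1+s\kappa_b)}=:R_m(s).
$$

At each error-free scale, (5) shows that $J_s$ equals a constant $c_s$ on an open set. The function $(J_s-c_s)\det H_s$ is analytic on the convex set $\Omega$. Hence $J_s=c_s$ on the dense open set where $\det H_s\ne0$.

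Intersect these $2d$ dense open sets. For $m,m'$ in the intersection, $R_m-R_{m'}$ has a numerator of degree at most $2d-1$ with $2d$ zeros. So $R_m=R_{m'}$. Comparing poles and residues shows that the distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_k$ and the weights

$$
w_j=\sum_{b:\,\kappa_b=\lambda_j}|v_b|^2
$$

do not depend on $m$ in this intersection. The ordered eigenvalues are continuous and $\Omega$ is connected. So the eigenvalues and their multiplicities are constant on all of $\Omega$. The eigenspaces $V_j(m)$ are then smooth in $m$, and the $w_j$ are constant on $\Omega$.

It follows that $\Omega_0=\Omega_1$. Otherwise, after possibly exchanging the indices, some point $p\in\Omega_0\setminus\Omega_1$ lies on the boundary of $\Omega$. We have $H_1\preceq CH_0$ on $\Omega$, so $H_1$ is bounded along a segment from a point of $\Omega$ to $p$. Along it $\nabla\phi_1$ converges to some $\theta$. Then $p=\nabla\psi_1(\theta)\in\Omega_1$, a contradiction.

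### B.2 The Eigenspaces Have Affine Leaves

Fix $j$. Let $h=\phi_{-1/\lambda_j}$ and $B=\nabla^2h=H_0-K/\lambda_j$. The kernel of $B$ is $V_j(m)$, of constant dimension.

Let $n,n'$ be smooth local sections of $V_j$. Differentiating $Bn=0$ and using the symmetry of third derivatives gives

$$
\partial_nB=-B\,Dn=-(Dn)^{\top}B .
$$

Hence $B\,\partial_nn'=-(\partial_nB)n'=0$. So $V_j$ is constant along integral curves of its sections. The curves starting at $m$ stay in $m+V_j(m)$ and cover a neighbourhood of $m$ in that affine space. There $B$ annihilates $V_j(m)$. By analyticity, this holds on the whole convex slice

$$
S=\Omega\cap(m+V_j(m)).
$$

Thus both $\nabla h$ and $V_j$ are constant on $S$.

### B.3 The Leaves Are Complete

Write $V=V_j(m)$ and $g=\phi_0|_S$. We claim that $\nabla g:S\to V$ is onto.

The function $\psi_0(\theta)-\langle\theta,m\rangle$ is strictly convex and has a minimum, so it is coercive. Given $\eta\in V$, minimize it over $\eta+V^\perp$. At the minimizer $\theta$, the point $m'=\nabla\psi_0(\theta)$ lies in $S$. The gradient $\nabla g(m')$ is the orthogonal projection of $\theta$ onto $V$, which is $\eta$.

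The Legendre transform $g^*$ is therefore smooth and convex on all of $V$, with

$$
\Delta g^*=\operatorname{tr}\,(H_0|_V)^{-1}=w_j .
$$

Its directional second derivatives are positive and harmonic, hence constant. So $g^*$ is a positive definite quadratic polynomial. Consequently $S$ is the whole space $m+V$, and $\phi_0$ is quadratic on it.

### B.4 The Leaves Are Parallel

Let $n$ be a local section of $V_j$. By B.2 and B.3, $\nabla h(m+un(m))=\nabla h(m)$ for every real $u$. Differentiating in $m$ gives

$$
B(m+un)\,(I+u\,Dn)=B(m).
\tag{6}
$$

Let $\Pi$ be the orthogonal projection onto $V_j(m)^\perp$. Both Hessians in (6) have kernel $V_j(m)$, so

$$
B(m+un)^+=B(m)^++u\,\Pi\,Dn\,B(m)^+ .
\tag{7}
$$

At any point of $\Omega$, the matrix

$$
N=\sum_{b:\,\kappa_b\ne\lambda_j}\frac{v_bv_b^{\top}}{1-\kappa_b/\lambda_j}
$$

satisfies $BNB=B$. So $B^+$ is the compression of $N$ to the range of $B$. The terms with $\kappa_b=0$ are positive semidefinite, and the others are bounded by the constant weights. Thus

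$$
B^+\succeq-\sum_{l\ne j}\frac{w_l}{|1-\lambda_l/\lambda_j|}\;I\qquad\text{on }\Omega .
$$

An affine symmetric-matrix function of $u\in\mathbb R$ that is bounded below is constant. By (7), $B(m+un)=B(m)$, and (6) then gives $B\,Dn=0$. Every derivative of every section of $V_j$ therefore lies in $V_j$. So $V_j$ is a fixed subspace.

### B.5 The Normal Form

Put $W=V_1\oplus\dots\oplus V_k$. By B.3, $\Omega+W=\Omega$. The spaces $V_j$ are mutually $H_0$-orthogonal at every point, and $\phi_0$ is quadratic along each. Hence all third derivatives of $\phi_0$ along $W$ vanish. Choosing a complement of $W$ and writing $m=z+\sum_ju_j$ with $u_j\in V_j$, we obtain

$$
\phi_0=\chi(z)+\tfrac12\sum_j\big\langle u_j-\beta_j(z),\,\Gamma_j(z)^+(u_j-\beta_j(z))\big\rangle .
$$

Here $\beta_j(z)\in V_j$, and $\Gamma_j(z)$ is positive definite on $V_j$, has range $V_j$, and has trace $w_j$.

For $\eta\in V_j$, minimize $\phi_0-\langle\eta,u_j\rangle$ over $W$. The result,

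$$
\chi(z)-\langle\eta,\beta_j(z)\rangle-\tfrac12\langle\eta,\Gamma_j(z)\eta\rangle,
$$

is convex in $z$. Scaling $\eta$ to infinity shows that $\langle\eta,\Gamma_j\eta\rangle$ is concave. Over any orthonormal basis of $V_j$, these concave functions sum to the constant $w_j$, so each is affine. Thus $\Gamma_j$ is affine. Now $\chi-\langle\eta,\beta_j\rangle$ is convex for every $\eta$, so $\beta_j$ is affine too.

Replace the complement by the affine subspace $A=\{z+\sum_j\beta_j(z)\}$, and write $m=z+\sum_j\xi_j$ with $z\in\Omega'=\Omega\cap A$. Then $\phi_0=\chi+\sum_jq_j$, where $q_j=\frac12\langle\xi_j,\Gamma_j(z)^+\xi_j\rangle$.

For a direction $e=e_0+\sum_je_j$, with $e_0$ parallel to $A$ and $e_j\in V_j$,

$$
\nabla^2q_j(e,e)=\langle\ell_j(e),\Gamma_j^+\ell_j(e)\rangle,\qquad \ell_j(e)=e_j-(\partial_{e_0}\Gamma_j)\Gamma_j^+\xi_j .
\tag{8}
$$

In the coordinates $(e_0,\ell_1,\dots,\ell_k)$, the form $H_0$ is block diagonal. Block $j\ge1$ is $V_j$. Block $0$ is the $H_0$-orthogonal complement of $W$, which is $\ker K$. Therefore $K=\sum_j\lambda_j\nabla^2q_j$, and for some vector $a$,

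$$
\phi_s=\chi(z)+\sum_j(1+s\lambda_j)\,q_j-s\langle a,m\rangle .
\tag{9}
$$

It remains to identify the laws. Define the affine function

$$
L_{s,\theta}(z)=\langle\theta,z\rangle+\frac12\sum_j\frac{\langle\theta,\Gamma_j(z)\theta\rangle}{1+s\lambda_j}.
$$

Taking the Legendre transform of (9), first in the $\xi_j$, gives

$$
\psi_0(\theta)=\sup_{\Omega'}\,(L_{0,\theta}-\chi),\qquad \psi_1(\theta)=\sup_{\Omega'}\,(L_{1,\theta+a}-\chi).
\tag{10}
$$

Let $\nu$ be the law of the $z$-coordinate under $Q_0$. It is supported in the closure of $\Omega'$, where $\Gamma_j\succeq0$. Every affine function on $A$ has the form $\langle\theta,z\rangle+c$ with $\theta\perp W$. Applying the first identity in (10) to these $\theta$ shows that, with one fixed normalization of $\chi$,

$$
\sup_{\Omega'}(L-\chi)=\log\int e^{L}\,d\nu\qquad\text{for every affine }L .
\tag{11}
$$

Now apply (11) to $L_{0,\theta}$ and $L_{1,\theta+a}$. The right sides of (10) become the log-Laplace transforms of the two laws in Definition 5.1, with tilt $a$. Uniqueness of Laplace transforms proves condition 3.

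### B.6 The Converse

Assume condition 3. The law $\nu$ has all exponential moments and affinely spans $A$, because $Q_0$ has the corresponding properties in $\mathbb R^d$. Let $\Omega'$ be the relative interior of the convex hull of its support, and let $\chi$ be its dual potential. Then (11) holds, and $L-\chi$ has exactly one critical point for every affine $L$.

For $z\in\Omega'$, the matrix $\Gamma_j(z)$ is the mean of $\Gamma_j$ under an exponential tilt of $\nu$. It is positive definite on $V_j$, since a null vector would confine $Q_0$ to a hyperplane.

Let $\widetilde\phi_s$ be the right side of (9), defined on $\Omega'+W$, and suppose all $1+s\lambda_j\ne0$. Put $\theta'=\theta+sa$. The equation $\nabla\widetilde\phi_s=\theta$ says that

$$
\xi_j=\frac{\Gamma_j(z)\theta'}{1+s\lambda_j}\qquad\text{and}\qquad z\text{ is the critical point of }L_{s,\theta'}-\chi .
$$

So $\nabla\widetilde\phi_s$ is a bijection onto $\mathbb R^d$. For $s=0,1$, the function $\widetilde\phi_s$ is convex by (8), and its Legendre transform is $\psi_s$ by (11). Hence $\Omega_0=\Omega_1=\Omega'+W$, and (9) holds.

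By (8), $H_s$ is invertible exactly when all $1+s\lambda_j\ne0$. In that case

$$
H_s^{-1}=C(m)+\sum_j\frac{\Gamma_j(z)}{1+s\lambda_j},
\tag{12}
$$

with $C(m)$ independent of $s$. The matrix $C(m)$ cancels from $J_s$, and the traces of the $\Gamma_j$ are constant. So $J_s$ is constant in $m$. At the at most $d$ remaining scales, no branch meets time $t$. Lemma 5.4 now gives condition 2. ∎

## Appendix C. Classification at All Noise Levels

### C.1 Propagation in Time

For $s\in(0,1)$ we have $H_s\succ0$, so $\nabla_mJ_s$ is analytic on $\Omega\times(0,\infty)$. It vanishes for an interval of $\tau$, hence for all $\tau$. Theorem 5.2 therefore applies at every noise level. By (3) and (12),

$$
\partial_\tau(\phi_1-\phi_0)=\frac12\sum_jw_j\Big(\frac1{1+\lambda_j}-1\Big),
$$

which does not depend on $m$. Thus **$K$ does not depend on $\tau$.**

### C.2 The Covariances Are Multiples of Projections

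The number of distinct eigenvalues of $H_0^{-1}K$ is bounded and lower semicontinuous in $\tau$. So it is locally constant on a dense open set. On that set, $\lambda_j(\tau)$ and $V_j(\tau)$ are smooth.

Differentiate $(K-\lambda_jH_0)v=0$ along a smooth family $v(\tau)\in V_j(\tau)$, and pair with $v$. This gives

$$
(\partial_\tau H_0)(v,v)=\gamma_j\,H_0(v,v),\qquad \gamma_j=-\lambda_j'(\tau)/\lambda_j(\tau),
\tag{13}
$$

where $\gamma_j$ does not depend on $m$.

We now compute the left side from (3). Consider the posterior with natural parameter $\theta$ and mean $m=\bar z+\sum_j\bar\xi_j$. Its $z$-marginal is the exponential tilt $\nu_{\bar z}$ of $\nu$ with mean $\bar z$. Given $z$, the $\xi_j$ are independent with laws $\mathcal N(\Gamma_j(z)\theta,\Gamma_j(z))$. In particular $\bar\xi_j=\Gamma_j(\bar z)\theta$. Hence

$$
2\,\partial_\tau\phi_0(m)=\sum_jw_j+\int\Big|z+\sum_j\Gamma_j(z)\Gamma_j(\bar z)^+\bar\xi_j\Big|^2\nu_{\bar z}(dz).
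$$

Differentiate twice in the direction $v=\Gamma_j(\bar z)\eta$, where $\eta\in V_j$. Since $H_0(v,v)=\langle\eta,\Gamma_j(\bar z)\eta\rangle$ and $\Gamma_j$ is affine, (13) becomes

$$
\int\big\langle\eta,\big(\Gamma_j(z)^2-\gamma_j\Gamma_j(z)\big)\eta\big\rangle\,\nu_{\bar z}(dz)=0 .
$$

This holds for every exponential tilt of $\nu$. By uniqueness of Laplace transforms and continuity, $\Gamma_j(z)^2=\gamma_j\Gamma_j(z)$ on $\operatorname{supp}\nu$. The trace $w_j$ is positive, so $\gamma_j>0$. Thus $\Gamma_j(z)/\gamma_j$ is an orthogonal projection of the fixed rank $w_j/\gamma_j$. This proves (a).

### C.3 Exactness

Take $\tau$ as in C.2. Because the ranks are constant, the conditional Gaussian normalizing factors do not depend on $z$. Therefore

$$
\frac{d\mu_1}{d\mu_0}\propto\frac{dQ_1}{dQ_0}\propto\exp\Big(\langle a,y\rangle-\frac12\sum_j\lambda_j\langle\xi_j,\Gamma_j(z)^+\xi_j\rangle\Big).
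\tag{14}
$$

In particular, the two laws are mutually absolutely continuous.

Suppose $\mu^{(\omega)}$ is normalizable. Then every $1+s\lambda_j$ is positive, since otherwise the integral over $\xi_j$ diverges. By (14), the posterior $e^{-\tau|y|^2/2}\mu^{(\omega)}$, once normalized, is the tilt by $sa$ of the law of $z+\sum_j(1+s\lambda_j)^{-1/2}\xi_j$. By B.6, its dual potential is (9), up to a constant.

So the gradient of the dual potential of $\mu^{(\omega)}$ equals $\nabla\phi_s$ for an open set of $\tau$. Both are analytic on $\Omega\times(0,\infty)$, so they agree everywhere. The equation $\nabla\phi_s(m,\tau)=\theta$ therefore has a unique solution, namely the posterior mean under $\mu^{(\omega)}$. Lemma 5.4 gives (b).

### C.4 The Orthogonal Splitting

Suppose $\operatorname{supp}\mu_0$ meets $\Omega$, and take $\tau$ as in C.2. Then $\operatorname{supp}\nu$ meets $\Omega'$, where $\Gamma_j$ has full rank on $V_j$. By (a), $\Gamma_j$ is $\gamma_j$ times the projection onto $V_j$ throughout $\operatorname{supp}\nu$, and hence throughout $A$.

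So $K=\sum_j\lambda_j\nabla^2q_j$ is a constant matrix. By C.1, it is the same matrix at every $\tau$. The restriction of $K$ to $V_j$ is $\lambda_j\Gamma_j^+$, so the $\Gamma_j$ are constant in $z$ at every $\tau$.

At each $\tau$, then, $Q_0$ is the law of $z+\xi$, where $\xi\sim\mathcal N(0,\Gamma_\tau)$ is independent of $z$ and $\Gamma_\tau=\sum_j\Gamma_j$. The direction space of $A$ is $\ker K$. Put $E=\operatorname{range}K$. For $\zeta\in E$, the difference $\langle\zeta,y\rangle-\langle\zeta,\xi\rangle$ is constant. Gaussian integration by parts in the direction $v=\Gamma_\tau\zeta$ gives, in the sense of distributions,

$$
\partial_v\mu_0=-\big(\langle\zeta-\tau v,y\rangle+c\big)\,\mu_0
\tag{15}
$$

for some constant $c$.

Let $M$ be the span of all $\Gamma_\tau\zeta$ with $\tau>0$ and $\zeta\in E$. By linearity, each $v\in M$ satisfies

$$
\partial_v\mu_0=-\big(\langle Gv,y\rangle+b(v)\big)\mu_0 .
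$$

The affine factor is unique because $\mu_0$ is not concentrated on a hyperplane. So $G:M\to\mathbb R^d$ and $b:M\to\mathbb R$ are linear, and (15) reads

$$
(G+\tau)\Gamma_\tau\zeta=\zeta .
$$

As $\tau\to\infty$, we get $|\Gamma_\tau\zeta|\le|\zeta|/(\tau-\|G\|)\to0$, and so $\tau\Gamma_\tau\zeta\to\zeta$. Hence $E\subset M$. The same identity now shows $GM\subset M$. Commuting two derivatives of $\mu_0$ shows that $G$ is symmetric.

Let $u$ be the orthogonal projection of $y$ onto $M$. The measure $e^{\langle u,Gu\rangle/2+b(u)}\mu_0$ has zero derivative along $M$. It is therefore the product of Lebesgue measure on $M$ with a measure on $M^\perp$. Finiteness of $\mu_0$ forces $G\succ0$, so $\mu_0=N_0\otimes\rho$.

By (14), $\log(d\mu_1/d\mu_0)$ is an affine function minus $\frac12\langle y,Ky\rangle$. Since $\operatorname{range}K\subset M$, this gives (4) and proves (c).

Conversely, the form (4) is preserved when both laws are multiplied by $e^{-\tau|y|^2/2}$. Diagonalize the two Gaussian covariances simultaneously and group the directions by their variance ratio. Include the directions of ratio one in $A$, together with $M^\perp$, and match the means by a tilt. This gives a Gaussian bundle pair with constant $\Gamma_j$. ∎

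## Appendix D. Pairs That Are Error-Free at Prescribed Scales

Put $n=r+2$, and let $s_1,\dots,s_n$ be the numbers $0,1,1+\omega_1,\dots,1+\omega_r$. Let $G_s^\pm$ be the identity plus the weighted adjacency matrix of an $n$-cycle with edge weights

$$
c(s-s_1),\ \dots,\ c(s-s_{n-1}),\ \pm c(s-s_n).
$$

Choose $c>0$ small enough that all $G_{s_l}^\pm$ are positive definite. The matrices $G_s^\pm$ are affine in $s$.

Let $P_s^\pm(\tau)=\det(G_s^\pm+\tau)$. In the expansion of this determinant, only the two full cycles depend on the sign. Therefore

$$
P_s^+(\tau)-P_s^-(\tau)=4(-1)^{n-1}c^n\prod_{l=1}^n(s-s_l).
\tag{16}
$$

On $\mathbb R^n\times\mathbb R^n\times\mathbb R$, let $\mu_i$ be the equal mixture of the laws of $(u,0,0)$ and $(0,u',1)$, where $u$ and $u'$ are centred Gaussians with precision matrices $G_i^+$ and $G_i^-$. The dimension is $2r+5$. For $0<z<1$, the Legendre transform computation in B.6 gives

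$$
\phi_s=\frac{\langle u,(G_s^++\tau)u\rangle}{2(1-z)}+\frac{\langle u',(G_s^-+\tau)u'\rangle}{2z}+z\log z+(1-z)\log(1-z),
$$

up to an affine function of $z$. Its Hessian is block diagonal in the coordinates $e+e_0u/(1-z)$, $e'-e_0u'/z$ and $e_0$, which do not depend on $s$. Hence

$$
\operatorname{tr}H_s^{-1}=(1-z)\operatorname{tr}(G_s^++\tau)^{-1}+z\operatorname{tr}(G_s^-+\tau)^{-1}+\text{a term independent of }s .
$$

The two traces equal $\partial_\tau P_s^\pm/P_s^\pm$. By (16) they agree at $s=0$ and $s=1$. So $J_s$ is constant in $m$ exactly when they also agree at $s$.

By (16), they agree for every $\tau$ when $s=1+\omega_l$. These scales are therefore error-free at all times.

For any $s\in(0,1)$ other than the $s_l$, both matrices $G_s^\pm$ are positive definite. The two traces then have the same positive numerator and different denominators. They differ at every $\tau>0$, so condition 2 of Theorem 5.2 fails at every noise level. ∎
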